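# Sparse Activity as a Substitute for Connectivity: A Square-Root Law for Universal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

With an entrywise transfer function, a hidden layer whose units see at most $s$ of the $d$ inputs is not universal unless $s=d$. Sparseness-enforcing projections are not entrywise, because all units share one input-dependent threshold. This paper determines how much connectivity such shared signals can replace. Consider $q$ continuous signals that are fixed once for all tasks. It is proved that they can be chosen so that every continuous function on $[0,1]^d$ is a sum of continuous functions of the signals and $s$ inputs if and only if $qs^2$ is at least of order $d$. One signal therefore lowers the necessary fan-in from $d$ to $\Theta(\sqrt d)$. Up to absolute constants, this extends the superposition theorems of Kolmogorov, Ostrand and Sternfeld from single coordinates to interactions of every order. For Hoyer's sparseness projection itself, two-layer networks of fan-in $O(d^{2/3}\log^{1/3}d)$ are shown to be uniform universal approximators at every degree of sparseness, whereas no bounded fan-in suffices in all dimensions.

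## 1. Introduction

A neural network can economize on active units and on synapses, and nervous systems do both (Laughlin and Sejnowski, 2003). Thom and Palm (2013) built a classifier with both properties by using a sparseness-enforcing projection as the transfer function of a sparsely connected layer. They pointed out that such constraints might exclude good solutions, and found experimentally that the combination outperforms either constraint alone.

Classical approximation theory (Cybenko, 1989) does not cover this architecture, and sparse connectivity alone is known to be harmful. Say that a function has *order* at most $s$ if it is a sum of functions of at most $s$ variables each. A layer of fan-in $s$ with an entrywise transfer function yields outputs of order at most $s$. For $s<d$, these cannot separate the even from the odd vertices of the $d$-dimensional cube (Minsky and Papert, 1969). A softmax over the layer is no remedy, since it only divides by a positive number. The question is whether enforcing sparse activity can restore what was lost.

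### 1.1 The Separator as a Broadcast Signal

The sparseness measure of Hoyer (2004) is $\sigma(h):=(\sqrt n-\|h\|_1/\|h\|_2)/(\sqrt n-1)$ for $h\in\mathbb R^n\setminus\{0\}$. The unit vectors of sparseness $\sigma^*\in(0,1)$ form the set
$$\mathcal S:=\{h\in\mathbb R^n : \|h\|_1=\lambda,\ \|h\|_2=1\},\qquad \lambda:=(1-\sigma^*)\sqrt n+\sigma^*.$$
Apart from degenerate ties, the Euclidean projection of a positive vector $u$ onto $\mathcal S$ is
$$h=(u-te)_+\,/\,\|(u-te)_+\|_2, \tag{1}$$
where $e$ is the all-ones vector and the *separator* $t\in\mathbb R$ is adjusted so that $\|h\|_1=\lambda$ (Thom et al., 2015).

Up to normalization, each unit thus knows its own few inputs and one number that is broadcast to all units. A discontinuous signal could simply encode the entire input. A continuous signal cannot, because it is constant on some set of dimension at least $d-1$. On that set, the units have only their own inputs to work with.

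### 1.2 Contributions of this Paper

Section 2 presents the main result, the trade-off $qs^2\asymp d$ between the number of broadcast signals and the fan-in. It also determines, up to a logarithmic factor, what can be achieved by a signal that is itself a sum over small disjoint receptive fields. Section 3 shows that Hoyer's projection can generate such signals. This gives a universal approximation theorem for networks with sparse activity and a vanishing fraction of connections. Sections 4 and 5 discuss related work and conclude.

The proofs are given in the appendices. Appendix A collects the results that are cited. Appendix B constructs universal signals, and Appendix C proves the matching lower bound. Appendix D treats sparsely computed signals, and Appendix E treats the sparseness projection.

## 2. Superpositions with Broadcast Signals

Let $\Omega:=[0,1]^d$, and let $\|\cdot\|$ be the supremum norm. Let $\mathcal P_{s,q}$ be the space of bounded continuous functions $P(x,\tau)$ on $\Omega\times\mathbb R^q$ that have order at most $s$ in $x$ for every $\tau$. For continuous $t\colon\Omega\to\mathbb R^q$, write $P_t(x):=P(x,t(x))$.

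**Definition 1.** A continuous map $t\colon\Omega\to\mathbb R^q$ is called *$s$-universal* if every $f\in C(\Omega)$ can be written as
$$f(x)=\sum_{S\subseteq\{1,\dots,d\},\ |S|\le s} g_S\big(x_S,\ t(x)\big)$$
with continuous functions $g_S$, that is, as $f=P_t$ with $P\in\mathcal P_{s,q}$.

As in Kolmogorov's theorem, the inner map $t$ does not depend on the task. Exact representation is equivalent to two properties that are more familiar in learning.

**Proposition 2.** *For continuous $t\colon\Omega\to\mathbb R^q$ the following are equivalent:*

*(a) $t$ is $s$-universal.*

*(b) There are $C<\infty$ and $\gamma<1$ such that every $f$ with $\|f\|\le1$ admits $P\in\mathcal P_{s,q}$ with $\|P\|\le C$ and $\|f-P_t\|\le\gamma$.*

*(c) There is a margin $\mu>0$ such that any two disjoint compact classes $A^+,A^-\subseteq\Omega$ admit $P\in\mathcal P_{s,q}$ with $\|P\|\le1$ and $\pm P_t\ge\mu$ on $A^\pm$.*

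### 2.1 The Square-Root Law

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $d,q,s\ge1$:*

*(a) If an $s$-universal map $\Omega\to\mathbb R^q$ exists, then $d\le20qs^2+s$.*

*(b) If $qs^2\ge Cd$, then $s$-universal maps exist. They form a residual subset of $C(\Omega,\mathbb R^q)$.*

In particular, one fixed function $t$ allows every continuous function of $d$ variables to be written with terms that see only $t$ and $O(\sqrt d)$ variables. No continuous $t$, however irregular, does better by more than a constant factor.

The underlying statement is geometric. Call a nonempty compact set $X\subseteq\Omega$ *$s$-basic* if every continuous function on $X$ extends to a continuous function of order at most $s$ on $\Omega$. Throughout, $\dim$ denotes topological dimension.

**Theorem 4.** *Let $1\le s<d$. Every $s$-basic set $X$ satisfies*
$$d-\dim X\ \ge\ \frac{d-s}{20s^2}.$$
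*If $s\le\sqrt d$, there is an $s$-basic set with $d-\dim X=O(d/s^2)$.*

### 2.2 Decoding by Comparison of Claims

The construction behind Theorem 3(b) deforms the graph of $t$ into a staircase whose faces lie at pairwise different positions. The exact value of a coordinate of $(x,t(x))$ can then be read as a *claim* about the small cell that contains $x$. At least $q$ of the $N:=d+q$ claims are true, but all others may be false. Algorithm 1 finds a true claim.

> **Algorithm 1.** Selection of a true claim.
>
> **Input:** Query access to symbols $(c^k,z_k)\in\Sigma^d\times\Sigma$ for $k=1,\dots,N$, where $\Sigma\subset\mathbb Z$ is finite. At least $q$ of the claims $c^k$ equal $z:=(z_1,\dots,z_d)$.
>
> **Output:** $z$, with probability at least $7/8$.
>
> 1. Draw $\lceil 3N/q\rceil$ indices uniformly and independently.
> 2. To compare two different claims, find the first position $i$ where they differ and query $z_i$. The claim with entry $z_i$ comes first. If neither has this entry, the one with the smaller entry comes first.
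> 3. Run quantum minimum finding four times on the drawn claims, and return the least result.

The quantum algorithm serves only to prove that a certain real function has order $O(\sqrt{N/q})$.

The lower bound runs the opposite way. Near a suitable point of a set of small codimension, any point can be moved into the set by changing a few random coordinates. By Markov's inequality, a function of low order hardly notices such a change on average. Its values on the set therefore control its values on the vertices of a box, where parity is impossible.

### 2.3 Sparsely Computed Signals

In a network, the signal has to be generated by the sparsely connected units themselves. Call $t\colon\Omega\to\mathbb R$ *$s$-block-additive* if it is a sum of continuous functions of pairwise disjoint sets of at most $s$ variables.

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds for $d\ge2$:*

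*(a) If $s\ge Cd^{2/3}\log^{1/3}d$, then some $s$-block-additive function is $s$-universal.*

*(b) If $s<cd^{2/3}$, then no $s$-block-additive function is $s$-universal.*

## 3. Sparse Activity and Sparse Connectivity in Two-Layer Networks

### 3.1 Architecture

A *projection network* computes $u_j(x)=\langle w_j,x\rangle+b_j$ for $j=1,\dots,n$. It then projects $u(x)$ onto $\mathcal S$ and applies an affine read-out. This is the classification path of Thom and Palm (2013) up to the output nonlinearity, with a constant input supplying the biases.

The fan-in of unit $j$ is the number of nonzero entries of $w_j$. Where the projection is not unique, a network is considered correct only if it is correct for every choice of projection.

### 3.2 Universal Approximation

**Theorem 6.** *Let $d\ge2$, $\sigma^*\in(0,1)$ and $(1-\sigma^*)^2<\beta<1$. Let $f$ be a continuous vector-valued function on $\Omega$, and let $\varepsilon>0$. Then the following holds, with absolute implied constants:*

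*(a) For all sufficiently large $n$, some projection network with $n$ units of fan-in $O(d^{2/3}\log^{1/3}d)$ approximates $f$ uniformly within $\varepsilon$. At every input, the projection is unique and at most $\beta n$ units are active.*

*(b) If only the units connected to the read-out are required to be sparsely connected, then (a) holds with fan-in $O(\sqrt d)$.*

*(c) If $s\ge1$ and $d\ge12s2^s$, then there are two disjoint compact subsets of $\Omega$ that no projection network of fan-in at most $s$ separates.*

The activity bound is optimal, because every vector in $\mathcal S$ has at least $\lambda^2>(1-\sigma^*)^2n$ nonzero entries. Since the projection in (a) is unique, the network is continuous. The sparseness $\sigma(w_j)$ of its nonzero weight vectors tends to one as $d$ grows.

| Coupling of the hidden units | Least fan-in for universality |
|---|---|
| None, or softmax | $d$ |
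| Best $q\le d$ fixed continuous signals | $\Theta(\sqrt{d/q})$ |
| Best fixed block-additive signal | $d^{2/3}$, up to a factor $O(\log^{1/3}d)$ |
| Hoyer's projection, all weights adapted to the task | between $(1-o(1))\log_2d$ and $O(d^{2/3}\log^{1/3}d)$ |

*Table 1: Overview of the results.*

### 3.3 Scope of the Results

The last row of Table 1 is not tight. Theorem 3(a) concerns a signal that is fixed for all tasks and accuracies. If the signal may change with the task, only the logarithmic bound of Theorem 6(c) is proved here.

The constructions give no useful bounds on the width or the weights, and they say nothing about training. The obstructions are also specific to worst-case error: for approximation in the mean, fan-in one suffices (Remark 18).

## 4. Related Work

### 4.1 Superposition Theorems

Extending Kolmogorov (1957), Ostrand (1965) showed that every $m$-dimensional compact metric space embeds into $\mathbb R^{2m+1}$ as a $1$-basic set. Sternfeld (1985) proved that $2m+1$ cannot be reduced when $m\ge2$. This is the case $s=1$ of Theorem 4, with the exact constant, and it is the closest earlier result. Sternfeld (1983) also studied inner maps with more general one-dimensional ranges.

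These theorems count terms. In Definition 1, terms are abundant, and the constraint is that they share their arguments. The quadratic dependence on $s$ appears to be new in both directions. The category argument used below follows Kahane (1975), and the duality with measures follows Sternfeld (1978).

The square root comes from polynomial approximation. Nisan and Szegedy (1994) bounded block sensitivity by means of Markov's inequality. Fractional versions are due to Kulkarni and Tal (2016) and Anshu et al. (2021), and Lemma 14 adapts the proof of the latter to arbitrary product sets.

Drucker and de Wolf (2011) survey the use of quantum algorithms for constructing polynomials. Settling a dispute by inspecting one point of disagreement is familiar from refereed games (Feige and Kilian, 1997).

### 4.2 Competitive and Sparsely Connected Networks

Universality of competitive layers was established by Maass (2000), Wang and JaJa (2013) and Dasgupta and Tosh (2020), in each case without a bound on the fan-in. Grillo and Hofmann (2025) analyze deep maxout networks of bounded indegree, but leave the first layer fully connected.

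Borsuk–Ulam arguments have been used to bound the latent dimension of pooling architectures by Wagstaff et al. (2022) and Syed et al. (2026). The proof of Theorem 6(c) belongs to this family, and uses the version for products of spheres (Fadell and Husseini, 1988).

## 5. Conclusions

The competition that makes activity sparse also carries information between units, and this information can replace synapses. For fixed continuous signals, the exchange rate has been determined up to absolute constants: $q$ signals reduce the necessary fan-in to order $\sqrt{d/q}$. With Hoyer's projection, two-layer networks remain universal although each unit sees a vanishing fraction of the input. The exact least fan-in for that particular projection remains open.

## Appendix A. Notation and Prerequisites

Distances and diameters in $\mathbb R^d$ refer to the maximum norm, and $p_I$ is the projection onto the coordinates in $I$.

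**Remark 7.** Let $P$ have order at most $s$. Its alternating sum over the vertices of an $(s+1)$-dimensional axis-parallel box vanishes, because each term ignores one of the directions. Moreover, let $x|_R$ denote $x$ with all entries outside $R$ set to zero. Möbius inversion gives
$$P(x)=\sum_{|S|\le s}g_S(x_S),\qquad g_S(x_S):=\sum_{R\subseteq S}(-1)^{|S\setminus R|}P(x|_R).$$
Hence the terms of a continuous $P$ can be chosen continuous, with $\|g_S\|\le2^s\|P\|$. The identity also shows that order at most $s$ is preserved under limits, so $\mathcal P_{s,q}$ is a Banach space.

The following facts are from Hurewicz and Wallman (1941, Chapters III, V and VI). Here $Y$ is a compact metric space, and $\dim\varnothing=-1$.

- **(D1)** Every continuous map $Y\to\mathbb R^q$ has a fiber of dimension at least $\dim Y-q$.
- **(D2)** A countable union of compact subsets of $Y$ of dimension at most $m$ has dimension at most $m$. Further, $\dim(Y\times[0,1])\le\dim Y+1$.
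- **(D3)** $\dim Y\le m$ if and only if every continuous map from a closed subset of $Y$ to the sphere $\mathbb S^m$ extends to $Y$.
- **(D4)** A continuous map from a closed subset of $Y$ to a sphere extends to a neighborhood. If it is homotopic to a map that extends to $Y$, then it extends to $Y$.
- **(D5)** For $q\ge2d+1$, the injective maps are residual in $C(\Omega,\mathbb R^q)$.

Three results on query complexity are used.

- **(Q1)** The output probabilities of a quantum algorithm that makes $m$ queries to a string over a finite alphabet have order at most $2m$ in the symbols (Beals et al., 2001). Indeed, each query raises the order of the amplitudes by at most one.
- **(Q2)** The least of $M$ totally ordered items can be found with probability at least $1/2$ using $O(\sqrt M)$ quantum comparisons (Dürr and Høyer, 1996).
- **(Q3)** For $0<\varepsilon\le1/3$ there is a multilinear polynomial $A\colon[0,1]^d\to[0,1]$ of degree $O(\sqrt{d\log(1/\varepsilon)})$ with $A(1,\dots,1)\ge1/2$ and $A\le\varepsilon$ at all other vertices. This follows from Buhrman et al. (1999) and (Q1). By multilinearity, $A\le\varepsilon$ whenever one argument is zero.

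Finally, Markov's inequality states that a polynomial $\varphi$ of degree at most $m$ satisfies $|\varphi'(0)|\le2m^2\max_{[0,1]}|\varphi|$.

**Proof of Proposition 2.** Statement (a) implies (c) by Urysohn's lemma and the open mapping theorem for $P\mapsto P_t$.

Assume (c), with $\mu\le1$, and let $\|f\|\le1$. Choose $P$ for the classes $A^\pm:=\{\pm f\ge1/2\}$. Then $|f-P_t/4|$ is at most $1-\mu/4$ on $A^+\cup A^-$ and at most $3/4$ elsewhere. This gives (b).

Assume (b). Applying it to successive residuals gives $P^0,P^1,\dots$ with $\|P^j\|\le C\gamma^j$ and $\|f-\sum_{j<m}P^j_t\|\le\gamma^m$. The sum of the $P^j$ represents $f$. ∎

**Lemma 8.** *Let $\mathcal T\subseteq C(\Omega,\mathbb R^q)$ and $\mathcal P\subseteq\mathcal P_{s,q}$ be closed linear subspaces, and let $\gamma<1$. Suppose that for every $f$ with $\|f\|\le1$, densely many $t\in\mathcal T$ admit $P\in\mathcal P$ with $\|P\|\le1$ and $\|f-P_t\|\le\gamma$. Then $\{P_t:P\in\mathcal P\}=C(\Omega)$ for a residual set of $t\in\mathcal T$.*

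**Proof.** Fix $\gamma<\gamma'<\gamma''<1$ and a dense sequence $f_1,f_2,\dots$ in the unit ball of $C(\Omega)$. The set of $t$ that admit $P\in\mathcal P$ with $\|P\|\le1$ and $\|f_j-P_t\|<\gamma'$ is dense. It is open because $P$ is uniformly continuous on compact sets.

For $t$ in the intersection of these sets, every $f$ in the unit ball is approximated within $\gamma''$. The iteration in the preceding proof then applies within $\mathcal P$. ∎

## Appendix B. Construction of Universal Signals

Throughout this appendix, $N:=d+q$.

**Lemma 9.** *For every $g\colon\Sigma^d\to[-1,1]$ there is a function $G$ of the $N$ symbols in Algorithm 1 with the following properties. It has values in $[-1,1]$ and order $O(\sqrt{N/q})$, with an absolute implied constant. Whenever at least $q$ claims equal $z$, it satisfies $|G-g(z)|\le1/4$.*

**Proof.** For each $i$, order $\Sigma$ by putting $z_i$ first and the other elements in increasing order. Step 2 evaluates the induced lexicographic order on $\Sigma^d$. This is a total order with least element $z$. Ties between equal claims are broken by their position in the sample.

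A comparison takes three queries, and three more to undo them. By (Q2), Algorithm 1 makes $O(\sqrt{N/q})$ queries on every input. If $q$ claims are true, the sample misses all of them with probability at most $\exp(-3)<1/16$. All four searches fail with probability at most $1/16$.

Let $G$ be the expected value of $g$ at the output. Its error is at most $2\cdot\frac18$, and its order is bounded by (Q1). ∎

**Lemma 10.** *Let $t^0\in C(\Omega,\mathbb R^q)$, let $f\in C(\Omega)$ with $\|f\|\le1$, and let $\eta>0$. Then there are a continuous $t$ with $\|t-t^0\|\le\eta$ and a continuous $P\colon\mathbb R^N\to[-1,1]$ with $\|f-P_t\|\le5/8$. The function $P$ has order $O(\sqrt{N/q})$ in all $N$ variables.*

**Proof.** After adding constants, assume $t^0_j\ge1$ for all $j$. Choose $\Delta>0$ such that $f$ varies by at most $1/8$ on sets of diameter $\Delta$. Choose $0<\delta<\Delta/(16d)$ such that each $t_j^0$ varies by at most $\eta/2$ on sets of diameter $\delta$.

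*The signal.* For each $j\le q$, choose a finite family $\mathcal B_j$ of closed axis-parallel boxes of diameter at most $\delta/2$ whose interiors cover $\Omega$. Each box $B$ should contain a point $x^B\in\Omega$. Choose pairwise distinct numbers $a_B>0$ with $|a_B-t^0_j(x^B)|\le\eta/2$ for $B\in\mathcal B_j$.

For $i\le d$, the *markers* of coordinate $i$ are the endpoints of the $i$-th sides of all boxes in all families. The boxes can be chosen so that these endpoints are pairwise distinct. The markers of coordinate $d+j$ are the numbers $a_B$ with $B\in\mathcal B_j$. Thus every marker belongs to exactly one box.

Choose $0<\rho\le\delta/2$ such that different markers of the same coordinate are more than $4\rho$ apart. Define
$$t_j(x):=\max_{B\in\mathcal B_j}\ a_B\big(1-\operatorname{dist}(x,B)/\rho\big)_+ .$$
A maximizing box $B$ has $\operatorname{dist}(x,B)<\rho$, so $x^B$ is within $\delta$ of $x$. Hence $t_j(x)\le t_j^0(x)+\eta$. A box containing $x$ shows that $t_j(x)\ge t_j^0(x)-\eta$.

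If the maximizing box contains $x$, then $t_j(x)=a_B$. Otherwise some $x_i$ is within $\rho$ of an endpoint of $B$. In both cases, a coordinate of $(x,t(x))$ is within $\rho$ of a marker of $B$. Different $j$ give different coordinates, because markers are separated. This proves:

$(\ast)$ At least $q$ coordinates of $(x,t(x))$ are within $\rho$ of a marker of a box $B$ for which $x^B$ is within $\delta$ of $x$.

*The decoder.* For $\omega\in\{0,\frac1{8d},\dots,\frac{8d-1}{8d}\}$, let $r_\omega(a):=\lfloor a/\Delta+\omega\rfloor$, where $a$ is first clipped to $[0,1]$. It is applied entrywise to vectors, and its values lie in a finite set $\Sigma$. Let $g_\omega(z)$ be the value of $f$ at some point of $\Omega$ that is rounded to $z$, or zero if there is none.

Associate symbols with $y\in\mathbb R^N$ as follows. Put $z_k:=r_\omega(y_k)$. If $y_k$ is within $2\rho$ of a marker of coordinate $k$ belonging to $B$, put $c^k:=r_\omega(x^B)$. Otherwise put $c^k:=0$. The $k$-th symbol depends only on $y_k$.

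Apply Lemma 9 to $g_\omega$ and these symbols, and average over $\omega$. The result is a step function $P^0\colon\mathbb R^N\to[-1,1]$ of order $O(\sqrt{N/q})$.

Let $y$ be within $\rho$ of $(x,t(x))$. Each interval $[x_i-\delta,x_i+\delta]$ is shorter than $\Delta/(8d)$, so it contains a jump of $r_\omega$ for at most one $\omega$. For at least $7/8$ of the shifts, all points within $\delta$ of $x$ are therefore rounded to $r_\omega(x)$. For these shifts $z=r_\omega(x)$, and at least $q$ claims equal $z$ by $(\ast)$. Consequently
$$|P^0(y)-f(x)|\le\tfrac14+\tfrac18+2\cdot\tfrac18=\tfrac58 .$$
Finally, let $P(y)$ be the average of $P^0$ over the cube of radius $\rho$ around $y$. Averaging gives continuity and preserves both the order and the bounds. ∎

**Proof of Theorem 3(b) and of the second claim of Theorem 4.** Apply Lemmas 8 and 10, with $\mathcal P$ consisting of the functions of order at most $s$ in all $N$ variables. For an absolute constant $C_1$, it follows that if $s^2\ge C_1N/q$, then for a residual set of maps $t$, every continuous function on the graph of $t$ is represented with order at most $s$.

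If $q\le2d$, then $N\le3d$, so Theorem 3(b) holds with $C=3C_1$. If $q>2d$, it follows from (D5) and Tietze's theorem.

For Theorem 4, denote the ambient dimension by $N$, and let $q:=\lceil C_1N/s^2\rceil=O(N/s^2)$. If $q<N$, take the above graph over $[0,1]^{N-q}$ and rescale its last $q$ coordinates into $[0,1]$. It is $s$-basic and has codimension $q$. If $q\ge N$, a single point suffices. ∎

## Appendix C. The Dimension of Basic Sets

### C.1 Slices and Coordinate Projections

The first lemma is a special case of Vainstein's refinement of (D1). A proof is included for completeness.

**Lemma 11.** *Let $Y$ be compact metric with $\dim Y\ge m\ge1$. Let $\phi\colon Y\to\mathbb R$ be continuous, with fibers $Y_c$. Then some fiber has dimension at least $m$, or all fibers over some open interval have dimension at least $m-1$.*

**Proof.** Suppose that all fibers have dimension at most $m-1$, and that the fibers over a dense set $E$ have dimension at most $m-2$. Let $g\colon A\to\mathbb S^{m-1}$ be continuous, with $A\subseteq Y$ closed.

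By (D3), $g$ extends over $A\cup Y_c$ for every $c$. By (D4) and compactness, it extends over the union of $A$ with the preimage of a neighborhood of $c$. Hence there are $c_0<\dots<c_\ell$ in $E$ with $\phi(Y)\subseteq[c_0,c_\ell]$ such that $g$ has an extension $g_j$ to each set $A_j:=A\cup\phi^{-1}[c_{j-1},c_j]$.

Suppose that $G$ extends $g$ to $A_1\cup\dots\cup A_j$. Since $\dim(Y_{c_j}\times[0,1])\le m-1$, fact (D3) gives a homotopy between $G$ and $g_{j+1}$ on $Y_{c_j}$ that is constant on $A\cap Y_{c_j}$. The two maps are thus homotopic on $A\cup Y_{c_j}$. By (D4), the restriction of $G$ to this set extends over $A_{j+1}$, and the extension can be glued to $G$.

By induction, $g$ extends to $Y$. Then (D3) gives $\dim Y\le m-1$, a contradiction. ∎

**Lemma 12.** *Let $Y\subseteq\mathbb R^N$ be compact with $\dim Y\ge m\ge0$. Then there is $I\subseteq\{1,\dots,N\}$ such that:*

*(a) $p_I(Y)$ has nonempty interior in $\mathbb R^I$.*

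*(b) For each $j\in\{0,\dots,N\}$ there is a nonempty compact $Y^j\subseteq Y$ on which the first $j$ coordinates are constant and which satisfies $\dim Y^j\ge m-|I\cap\{1,\dots,j\}|$.*

**Proof.** If $m=0$, take $I=\varnothing$ and let each $Y^j$ be a point. Otherwise use induction on $N$, put $Y^0:=Y$, and apply Lemma 11 to the first coordinate.

If some slice has dimension at least $m$, apply the induction hypothesis to that slice, and do not include $1$ in $I$.

In the other case, the induction hypothesis applies with $m-1$ to every slice $Y_c$ over an interval. It gives a set $I_c\subseteq\{2,\dots,N\}$ and a nonempty open box $B_c\subseteq p_{I_c}(Y_c)$ with rational vertices. Only countably many pairs $(I_c,B_c)$ are possible. By Baire's theorem, one pair $(I',B)$ occurs for a set of $c$ that is dense in an open interval $E$.

Put $I:=\{1\}\cup I'$. The compact set $p_I(Y)$ contains $E\times B$, which proves (a). The subsets provided by the induction hypothesis for any one of these slices prove (b). ∎

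### C.2 Moving Points into a Set

The next lemma is the central step. It uses no regularity of $X$ beyond compactness.

**Lemma 13.** *Let $X\subseteq\Omega$ be nonempty and compact, let $k\ge1$, and suppose that $d-k(d-\dim X)\ge s+1$. Then there are a point $x^0\in X$, an index set $J$ with $|J|\ge s+1$, and a random subset $T\subseteq J$ such that the following holds for the boxes*
$$U(\rho):=\{y\in\Omega:\ \|y-x^0\|_\infty\le\rho,\ \ y_i=x^0_i\text{ for all }i\notin J\}.$$

*(a) $\Pr(i\in T)\le1/k$ for every $i$.*

*(b) For every $\rho>0$ there is $0<\rho'\le\rho$ with the following property. For every $y\in U(\rho')$ and every value of $T$, some point $y(T)\in X\cap U(\rho)$ agrees with $y$ outside $T$.*

**Proof.** Consider pairs $(Y,J)$ in which $Y\subseteq X$ is nonempty and compact and the coordinates outside $J$ are constant on $Y$. Call such a pair *admissible* if
$$|J|-k(|J|-\dim Y)\ge s+1 .$$
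The pair $(X,\{1,\dots,d\})$ is admissible. Fix an admissible pair with $|J|$ minimal, and put $m:=\dim Y$ and $r:=|J|-m$. Since $r\ge0$, it holds that $|J|\ge s+1$.

*A homogeneous part of $Y$.* Let $O$ be the union of all relatively open subsets of $Y$ of dimension less than $m$. Countably many of them cover $O$, and they are $\sigma$-compact. Hence $\dim O<m$ by (D2), and $K:=Y\setminus O$ is nonempty.

If $W\subseteq Y$ is open and $\dim(W\cap K)<m$, then (D2) gives $\dim W<m$, so $W$ misses $K$. Thus every nonempty relatively open $V\subseteq K$ has dimension $m$.

For such $V$, let $\mathcal F(V)$ be the family of sets $I\subseteq J$ for which $p_I(V)$ has nonempty interior. Fix $V$ such that $\mathcal F:=\mathcal F(V)$ has as few members as possible. Every nonempty open subset of $V$ then has the same family $\mathcal F$. By (D2), $V$ contains a compact set $Y'$ of dimension $m$.

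*Proof of (a).* Let nonnegative weights on $J$ with sum one be given. Enumerate $J$ so that they satisfy $w_1\ge w_2\ge\dots$, and let $J_j$ consist of the first $j$ indices. Apply Lemma 12 to $Y'$ in this order. This gives $I\in\mathcal F$ and sets $Y^j$. With $T:=J\setminus I$,
$$|J\setminus J_j|-\dim Y^j\ \le\ |J|-j-m+|I\cap J_j|\ =\ r-|T\cap J_j| .$$
Therefore
$$|J\setminus J_j|-k\big(|J\setminus J_j|-\dim Y^j\big)\ \ge\ s+1+k|T\cap J_j|-j .$$
For $j\ge1$, the pair $(Y^j,J\setminus J_j)$ is not admissible, by minimality of $|J|$. Hence $|T\cap J_j|<j/k$. With $w_{|J|+1}:=0$, the weight of $T$ is
$$\sum_j(w_j-w_{j+1})\,|T\cap J_j|\ \le\ \frac1k\sum_j(w_j-w_{j+1})\,j\ =\ \frac1k .$$
So for every weighting, the complement of some member of $\mathcal F$ has weight at most $1/k$. The minimax theorem yields a distribution on these complements that satisfies (a).

*Proof of (b).* For $I\in\mathcal F$ and $\ell\ge1$, let $G_{I,\ell}$ be the union of the sets $W\cap p_I^{-1}(\operatorname{int}p_I(W))$ over all open $W\subseteq V$ of diameter less than $1/\ell$. This set is open. It is dense in $V$, because $I\in\mathcal F(W)$ for every nonempty open $W\subseteq V$.

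The space $V$ is locally compact, so by Baire's theorem some $x^0$ lies in all $G_{I,\ell}$. For every $\rho>0$ and $I\in\mathcal F$, the set $p_I(V\cap U(\rho))$ is then a neighborhood of $p_I(x^0)$. Since $\mathcal F$ is finite, (b) follows. ∎

### C.3 Insensitivity of Functions of Low Order

**Lemma 14.** *Let $P$ have order at most $s$ and satisfy $|P|\le M$ on a product set $U$. Let $y\in U$, and let $T$ be a random index set with $\Pr(i\in T)\le1/k$ for all $i$. Suppose that each $y(T)\in U$ agrees with $y$ outside $T$. Then*
$$\big|\mathbb E\,P(y(T))-P(y)\big|\le\frac{\pi^2s^2}{2k}\,M .$$

**Proof.** For an integer $D\ge1$, let $K:=1/\sin^2(\pi/(2D))$ and
$$a(w):=\tfrac12\big(1-\cos(D\arccos(1-2w/K))\big).$$
This is a rescaled Chebyshev polynomial of degree $D$. It maps $[0,K]$ into $[0,1]$, with $a(0)=0$ and $a(1)=1$. In particular, $a(w)/w$ is a polynomial.

Form a list $T_1,\dots,T_L$ in which each set $R$ occurs $\lfloor kK\Pr(T=R)\rfloor$ times. Each index lies in at most $K$ of the listed sets. For $z\in\{0,1\}^L$, put $w_i:=\sum_{\ell:\,i\in T_\ell}z_\ell$.

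Draw a point of $U$ with independent coordinates as follows. For each $\ell$ with $i\in T_\ell$, coordinate $i$ is taken from $y(T_\ell)$ with probability $z_\ell\,a(w_i)/w_i$. With the remaining probability $1-a(w_i)$, it is taken from $y$.

The expected value $F(z)$ of $P$ at this point is a polynomial of degree at most $sD$, and $|F|\le M$ on $\{0,1\}^L$. Further, $F(0)=P(y)$, and $F$ equals $P(y(T_\ell))$ at the $\ell$-th unit vector.

Let $\varphi(\theta)$ be the mean of $F$ when the $z_\ell$ are independent and equal to one with probability $\theta$. This is a polynomial of degree at most $sD$, bounded by $M$ on $[0,1]$. Markov's inequality gives
$$\Big|\sum_\ell\big(P(y(T_\ell))-P(y)\big)\Big|=|\varphi'(0)|\le2s^2D^2M .$$
Divide by $kK$ and let $D\to\infty$. Since $K\to\infty$ and $D^2/K\to\pi^2/4$, the claim follows. ∎

### C.4 Proof of the Lower Bounds in Theorem 3 and Theorem 4

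**Proof of the first claim of Theorem 4.** Put $k:=20s^2$. Suppose that $X$ is $s$-basic and $d-k(d-\dim X)\ge s+1$. By the open mapping theorem, there is a constant $C$ such that every $f\in C(X)$ with $\|f\|\le1$ has an extension $P$ of order at most $s$ with $|P|\le C$ on $\Omega$. Choose $L$ with $4^{-L}C\le2/3$.

Apply Lemma 13. Starting from $\rho_{L+1}:=1$, choose $\rho_L\ge\dots\ge\rho_0>0$ so that part (b) holds for each pair $(\rho,\rho')=(\rho_{\ell+1},\rho_\ell)$.

Choose $R\subseteq J$ with $|R|=s+1$, and an $(s+1)$-dimensional box in $U(\rho_0)$ whose edges have the directions in $R$. For $i\in R$, let $\chi_i\colon[0,1]\to[-1,1]$ be continuous, with values $-1$ and $1$ at the two endpoints of the corresponding edge. Put $f(x):=\prod_{i\in R}\chi_i(x_i)$. Let $P$ be an extension of $f|_X$ as above, and let $M_\ell$ be the maximum of $|P|$ on $U(\rho_\ell)$.

Since $\pi^2/40<1/4$ and $P=f$ on $X$, Lemma 14 gives
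$$\big|P(y)-\mathbb E\,f(y(T))\big|\le M_{\ell+1}/4\qquad\text{for }y\in U(\rho_\ell). \tag{2}$$
Hence $M_\ell\le1+M_{\ell+1}/4$, and so $M_1\le4/3+4^{-L}C\le2$.

Now let $y$ be a vertex of the box. With probability at least $1-(s+1)/k\ge9/10$, the set $T$ misses $R$, and then $f(y(T))=f(y)=\pm1$. By (2),
$$f(y)P(y)\ge\tfrac9{10}-\tfrac1{10}-\tfrac12>0 .$$
The sum of the left-hand side over all vertices is the alternating sum of $P$, which vanishes by Remark 7. This is a contradiction. ∎

**Proof of Theorem 3(a).** By (D1), $t$ has a nonempty fiber $X$ with $d-\dim X\le q$. Every continuous function on $X$ extends to $\Omega$, where it has the form $P_t$. As $t$ is constant on $X$, the set $X$ is $s$-basic. Theorem 4 gives $d-s\le20s^2q$. ∎

## Appendix D. Block-Additive Signals

**Proof of Theorem 5(a).** Split the variables into $m:=\lceil d/a\rceil$ blocks of size at most $a$. Let $\mathcal T$ be the closed space of sums $\sum_bt_b(x_b)$, where $x_b$ is the part of $x$ in block $b$.

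A *pattern* $w$ selects one index $i_b$ and one sign $\epsilon_b$ in each block. The number of patterns is $W\le(2a)^m$. Put $\varepsilon:=1/(8W)$, and take $A$ from (Q3). The hypothesis of Lemma 8 will be verified with $\gamma=1-1/(4W)$.

Let $\|f\|\le1$, and choose $\delta>0$ such that $f$ varies by at most $\varepsilon$ on sets of diameter $2\delta$. By density, it suffices to approximate sums $t^0=\sum_bt^0_b$ whose terms are $(\Lambda-1)$-Lipschitz for some $\Lambda$.

*The signal.* Let $0<\eta\le\delta/(2\Lambda+1)$, and choose a finite $\eta$-net in the cube of each block. For each net point $p_b$, choose a number $c_b(p_b)$ within $\eta$ of $t_b^0(p_b)$. Define
$$t_b(x_b):=\min_{p_b}\big(c_b(p_b)+\Lambda\|x_b-p_b\|_\infty\big),\qquad t:=\sum_bt_b .$$
A nearest net point shows that $t_b\le t_b^0+2\Lambda\eta$. Each expression under the minimum is at least $t_b^0(x_b)-\eta+\|x_b-p_b\|_\infty$. Hence $\|t-t^0\|\le2m\Lambda\eta$, which can be made arbitrarily small, and every minimizer is within $\delta$ of $x_b$.

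For a pattern $w$ and a tuple $p=(p_b)$ of net points, put
$$\ell_w(x):=\Lambda\sum_b\epsilon_bx_{i_b},\qquad K_{w,p}:=\sum_bc_b(p_b)-\ell_w(p).$$
Each maximum norm is attained at some coordinate. For every $x$, there are thus $w$ and $p$ with
$$\|x-p\|_\infty\le\delta\quad\text{and}\quad t(x)-\ell_w(x)=K_{w,p}. \tag{3}$$
By avoiding finitely many hyperplanes in the choice of the $c_b(p_b)$, the map $p\mapsto K_{w,p}$ can be made injective for every $w$.

*The decoder.* For each $w$, choose continuous functions $\phi_{w,p}\colon\mathbb R\to[0,1]$ with pairwise disjoint supports and $\phi_{w,p}(K_{w,p})=1$. Let $\xi\colon\mathbb R\to[0,1]$ be continuous, equal to one on $[-\delta,\delta]$, and zero outside $[-2\delta,2\delta]$. Define
$$P(x,\tau):=\frac1W\sum_{w,p}f(p)\,\phi_{w,p}\big(\tau-\ell_w(x)\big)\,A\big(\xi(x_1-p_1),\dots,\xi(x_d-p_d)\big).$$
The coefficients of the values $f(p)$ are nonnegative and sum to at most one, so $\|P\|\le1$.

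Let $\tau=t(x)$. The points $p$ farther than $2\delta$ from $x$ receive total weight at most $\varepsilon$. By (3), the others receive total weight $\nu\ge1/(2W)$. Therefore
$$|f(x)-P_t(x)|\le(1-\nu)+2\varepsilon\le1-\frac1{4W}.$$
The order of $P$ in $x$ is at most $m+O(\sqrt{dm\log(2a)})$. For $a:=\min\{d,\lceil d^{2/3}\log^{1/3}d\rceil\}$, both this order and $a$ are $O(d^{2/3}\log^{1/3}d)$. Lemma 8 completes the proof. ∎

**Proof of Theorem 5(b).** Let $t$ be $s$-block-additive and $s$-universal. Both properties persist when $s$ is increased. At the expense of the constant, it may therefore be assumed that $22\le s\le d/2$.

Merge blocks to obtain $m\ge d/(4s)$ blocks with sizes between $s$ and $2s$, and fewer than $s$ remaining variables. Let $s'\ge1$ be the largest integer with $21s'^2<s$. By (D1) and Theorem 4, the summand of $t$ on each merged block has a fiber $X_b$ that is not $s'$-basic.

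An operator between Banach spaces whose adjoint is bounded below is surjective. For every $\eta>0$, there is hence a signed measure $\mu_b$ on $X_b$ of total variation one with $|\int Q\,d\mu_b|\le\eta\|Q\|$ for all continuous $Q$ of order at most $s'$ on the cube of block $b$.

Let $\mu$ be the product of the $\mu_b$ and a point mass in the remaining variables. It has total variation one and is supported on one fiber of $t$.

Suppose that $s<m(s'+1)$. Then every set of at most $s$ variables meets some block in at most $s'$ variables. Integrating over that block first and using Remark 7 gives $|\int P_t\,d\mu|\le4^d\eta\|P\|$ for all $P\in\mathcal P_{s,1}$.

By the open mapping theorem, every $f$ with $\|f\|\le1$ equals some $P_t$ with $\|P\|\le C$, where $C$ does not depend on $\eta$. Thus $1\le4^dC\eta$ for all $\eta>0$, which is impossible. It follows that
$$s\ge m(s'+1)\ge\frac d{4s}\sqrt{s/21},$$
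which is the claim. ∎

## Appendix E. The Sparseness Projection as a Transfer Function

### E.1 Realization of a Prescribed Signal

All points of $\mathcal S$ have the same Euclidean norm. The projections of $u$ are therefore the maximizers of $\langle u,\cdot\rangle$ on $\mathcal S$. The following form of (1) is needed.

**Lemma 15.** *Let $u$ have positive entries, and suppose that $\|(u-te)_+\|_1=\lambda\|(u-te)_+\|_2>0$. Then (1) is the unique projection of $u$ onto $\mathcal S$.*

**Proof.** For $h'\in\mathcal S$,
$$\langle u,h'\rangle\le\langle u,|h'|\rangle\le\langle(u-te)_+,|h'|\rangle+t\lambda\le\|(u-te)_+\|_2+t\lambda .$$
Equality holds throughout if and only if $h'=h$. ∎

**Lemma 16.** *Let $r,s\ge1$. Then the following holds:*

*(a) Let $\phi(z):=az_+-bz_+^2$ with $a,b>0$. Every continuous function of order at most $r$ on $\Omega$ is a uniform limit of nonnegative combinations of functions $\phi(z(x))$, with $z$ affine in at most $r$ variables.*

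*(b) Let $\Theta$ be a compact interval. On $\Omega\times\Theta$, every $P\in\mathcal P_{s,1}$ is a uniform limit of linear combinations of functions $(z(x)-\theta)_+$, with $z$ affine in at most $s$ variables.*

**Proof.** (a) The limits of $K\phi(z/K)$ and $\phi(Kz)/K^2$ as $K\to\infty$ show that the closed cone in question contains $z_+$ and $-z_+^2$. It therefore contains all constants, all $z$ and all $-z^2$. By piecewise linear interpolation, it contains every smooth convex function of $z$.

For large $K$, the functions $\pm\exp(z)+Kz^2$ are convex on the range of $z$. Hence the cone contains $\pm\exp(z)$. The Stone–Weierstrass theorem, applied to each set of $r$ variables, finishes the proof.

(b) Varying the constant term of $z$ shows that the closed span contains every continuous function of $z(x)-\theta$. It thus contains $\exp(\langle w,x_S\rangle+\omega\theta)$ for $|S|\le s$ and $\omega\ne0$, and by a limit also for $\omega=0$. The Stone–Weierstrass theorem applies again. ∎

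**Proposition 17.** *Let $t\in C(\Omega)$ have order at most $r$, and let finitely many $P\in\mathcal P_{s,1}$ be given. Let $\sigma^*$, $\beta$ and $\varepsilon$ be as in Theorem 6. For all sufficiently large $n$, there is a projection network with $n$ units whose outputs approximate the functions $P_t$ uniformly within $\varepsilon$. Its projection is always unique and has at most $\beta n$ nonzero entries. Units connected to the read-out have fan-in at most $s$, and all others have fan-in at most $r$.*

**Proof.** The layer consists of three populations. A constant background fixes the operating point, drivers move the separator, and probes are read out.

*Background.* Put $\alpha:=(1-\sigma^*)^2$, so that $\lambda^2/n\to\alpha$. Fix $\alpha<\beta'<\beta$. For $\zeta\in[0,1]$, let
$$B_0:=\tfrac\alpha2+(\beta'-\tfrac\alpha2)\zeta,\qquad C_0:=\tfrac\alpha2+(\beta'-\tfrac\alpha2)\zeta^2 .$$
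The ratio $B_0^2/C_0$ equals $\alpha/2$ at $\zeta=0$ and $\beta'$ at $\zeta=1$. Fix $\zeta\in(0,1)$ with $B_0^2=\alpha C_0$. Put $\kappa:=2B_0(\beta'-\alpha)>0$ and $\phi(z):=2B_0z_+-\alpha z_+^2$.

*Probes and drivers.* Let $\Theta:=[\min t-1,\max t+1]$. By Lemma 16(b), approximate each $P$ within $\varepsilon/3$ on $\Omega\times\Theta$ by a finite sum
$$R(x,\theta)=\sum_lv_l\,(z'_l(x)-\theta)_+ .$$
Choose $0<\eta\le1/2$ such that each $R$ changes by at most $\varepsilon/3$ when $\theta$ changes by at most $2\eta$. By Lemma 16(a), choose $c_k>0$ and affine functions $z_k$ with $\|\sum_kc_k\phi(z_k)-\kappa t\|\le\kappa\eta$.

For small $\delta>0$ and large $n$, take the following units:

- $\lfloor\alpha n/2\rfloor$ units with $u_j=1$, and $\lfloor(\beta'-\alpha/2)n\rfloor$ units with $u_j=\zeta$;
- $\lfloor\delta c_kn\rfloor$ drivers with $u_j=z_k(x)$, for each $k$;
- one probe with $u_j=\delta z'_l(x)$, for each $l$;
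- the remaining units with $u_j=-1$.

*The separator.* The condition of Lemma 15 at the threshold $\tau$ is the vanishing of
$$H_n(x,\tau):=\Big(\frac1n\sum_j(u_j-\tau)_+\Big)^2-\frac{\lambda^2}n\cdot\frac1n\sum_j(u_j-\tau)_+^2 .$$
For fixed $\delta$ and $n\to\infty$, this converges uniformly in $x\in\Omega$ and $|\tau|\le\zeta$ to $H=B^2-\alpha C$, where
$$B=B_0-\beta'\tau+\delta\sum_kc_k(z_k-\tau)_+,\qquad C=C_0-2B_0\tau+\beta'\tau^2+\delta\sum_kc_k(z_k-\tau)_+^2 .$$
Uniformly on $\Omega\times\Theta$,
$$H(x,\delta\theta)=\delta\Big(\sum_kc_k\phi(z_k(x))-\kappa\theta\Big)+O(\delta^2).$$
Choose $\delta$ small and then $n$ large. For every $x$, the function $H_n(x,\delta\theta)$ is then positive at $\theta=t(x)-2\eta$ and negative at $\theta=t(x)+2\eta$. It has a zero $\theta(x)$ in between.

Add one large constant to all biases, and the same constant to the threshold. This makes $u$ positive without changing $u-\tau e$, so Lemma 15 identifies the unique projection. The units of the last kind are silent. Hence at most $\beta n$ units are active when $\delta$ is small and $n$ is large.

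*The read-out.* Probe $l$ has activity
$$\frac{\delta\,(z'_l(x)-\theta(x))_+}{\sqrt{nC_0}}\,\big(1+O(\delta)+o(1)\big),$$
uniformly in $x$, where $o(1)$ refers to $n\to\infty$. Give it the output weight $v_l\sqrt{nC_0}/\delta$, and give all other units weight zero. For small $\delta$ and large $n$, the output is within $\varepsilon/3$ of $R(x,\theta(x))$, and hence within $\varepsilon$ of $P_t(x)$. ∎

**Proof of Theorem 6(a) and (b).** Represent each component of $f$ as $P_t$ and apply Proposition 17. For (a), take $t$ from Theorem 5(a) and $r=s$. For (b), take $t$ from Theorem 3(b) with $q=1$, and $r=d$. ∎

**Remark 18.** Let a Borel probability measure on $\Omega$ be given. Cut each axis into $M$ short intervals at points of marginal measure zero. Let $\psi_i$ be continuous and equal to the interval index in $\{0,\dots,M-1\}$, except very near the cuts. Outside a set of arbitrarily small measure, $t(x):=\sum_iM^{i-1}\psi_i(x_i)$ identifies the grid cell of $x$. Every continuous $f$ is thus approximated in the mean by some $g\circ t$ with $\|g\|\le\|f\|$. Proposition 17 realizes this with fan-in one.

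### E.2 Proof of Theorem 6(c)

*The two classes.* Rescale $\Omega$ to $[-1,1]^d$. Put $N:=3(2^{s+1}-2)$, and identify $\mathbb R^{N+1}$ with the real polynomials of degree at most $N$. For $z=(z_1,\dots,z_s)\in(\mathbb S^N)^s$, let $z_0\in\mathbb S^{sN}$ be the normalized product of these polynomials.

The point $x(z):=(z_0,\dots,z_s)$ has $2sN+s+1\le12s2^s\le d$ coordinates and is padded with zeros. Let $A^+$ be the set of all $x(z)$, and obtain $A^-$ by replacing $z_0$ with $-z_0$. These sets are compact and disjoint. Suppose that a network of fan-in at most $s$ has output $\langle v,h\rangle+v_0$ that is positive on $A^+$ and negative on $A^-$.

*Removal of ties.* For $\delta>0$, define
$$B:=\sum_j(|u_j|-\tau)_+,\qquad C:=\sum_j(|u_j|-\tau)_+^2,\qquad V:=\sum_j\frac{v_ju_j}{\sqrt{u_j^2+\delta^2}}\,(|u_j|-\tau)_+ .$$
The map $\Phi(x,\tau):=(B,C,V)$ is continuous and has order at most $s$ in $x$.

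The ratio $B/\sqrt{C+\delta^2}$ tends to $\sqrt n$ as $\tau\to-\infty$ and vanishes for $\tau\ge\max_j|u_j|$. In between it is strictly decreasing. Indeed, where $m\ge1$ terms are positive, its derivative has the sign of $B^2-m(C+\delta^2)$, which is negative by the Cauchy–Schwarz inequality. The ratio therefore equals $\lambda$ at a unique value $\tau=t(x)$, which is continuous in $x$.

At this value of $\tau$, define
$$F_\delta(x):=\frac V{\sqrt{C+\delta^2}}+v_0,\qquad p:=\frac{(|u|-\tau e)_+}{\sqrt{C+\delta^2}} .$$
The vector $p$ lies in the convex set $K:=\{p\ge0:\|p\|_1=\lambda,\ \|p\|_2\le1\}$, and $\langle|u|,p\rangle\ge\sqrt C-\delta+\tau\lambda$. By the estimate in Lemma 15, $p$ maximizes $\langle|u|,\cdot\rangle$ on $K$ up to $\delta$.

Since $\lambda>1$, all extreme points of $K$ have Euclidean norm one. If $\delta\to0$ and the inputs converge to $x$, every limit point of $p$ is thus a convex combination of nonnegative projections of $|u(x)|$. Every limit point of $u_j/\sqrt{u_j^2+\delta^2}$ lies in $[-1,1]$, and it equals $\operatorname{sgn}u_j(x)$ if $u_j(x)\neq0$.

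Hence every limit point of $F_\delta$ is a convex combination of possible network outputs at $x$. By compactness, $F_\delta$ separates $A^+$ from $A^-$ for some $\delta>0$. Fix this $\delta$.

*A collision.* For $\epsilon\in\{\pm1\}^{s+1}$, let $x_\epsilon(z):=(\epsilon_0z_0,\dots,\epsilon_sz_s)$. Let $\bar t(z)$ be the mean of $t$ over these points. For each nonempty proper subset $J\subset\{0,\dots,s\}$, put
$$\Phi_J(z):=\sum_\epsilon\Big(\prod_{j\in J}\epsilon_j\Big)\,\Phi\big(x_\epsilon(z),\bar t(z)\big)\in\mathbb R^3 .$$
Multiplying $z_1,\dots,z_s$ by signs $g_1,\dots,g_s$ multiplies $z_0$ by $g_0:=g_1\cdots g_s$. It therefore multiplies $\Phi_J$ by $\prod_{j\in J}g_j$, which is a nontrivial character of $\{\pm1\}^s$.

The $\Phi_J$ thus form a section of a sum of $N$ nontrivial line bundles over $(\mathbb{RP}^N)^s$. The top Stiefel–Whitney class of this sum is a product of $N$ nonzero linear forms in
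$$\mathbb F_2[a_1,\dots,a_s]/(a_1^{N+1},\dots,a_s^{N+1}).$$
It is nonzero, because the relations begin in degree $N+1$. Consequently all $\Phi_J$ vanish at some $z$.

The corresponding sum for $J=\{0,\dots,s\}$ vanishes as well, since each term of $\Phi$ ignores one of the $s+1$ groups of variables. By Fourier inversion, $\Phi(x_\epsilon(z),\bar t(z))$ does not depend on $\epsilon$.

The values of $B$ and $C$ determine the sign of $t(x_\epsilon(z))-\bar t(z)$. These differences thus share one sign and have mean zero, so they all vanish. It follows that $F_\delta$ takes the same value at all points $x_\epsilon(z)$. These include a point of $A^+$ and a point of $A^-$, which is a contradiction. ∎
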